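# Poisson level spacings for random Hermitian matrices subject to relations: a general criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We choose a tuple of Hermitian matrices at random from the solutions of fixed polynomial relations, using Hausdorff measure and a confining polynomial potential. We assume that almost every solution splits into blocks of bounded size. We prove that a generic polynomial of sufficiently high fixed degree in these matrices has, asymptotically, the eigenvalue gap ratios of a Poisson process, unless a positive fraction of the blocks accumulate at solutions having a repeated summand or a summand on a certain curve. This exception never occurs for commuting or anti-commuting $d$-tuples with $d\ge2$. For commuting or anti-commuting pairs and triples, the conclusion holds for the distinct eigenvalues of every self-adjoint polynomial, and the unfolded gaps of a generic one are asymptotically independent and exponential.

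## 1. Introduction

In the theory of Wigner and Dyson, the energy levels of a complicated Hamiltonian repel one another. Berry and Tabor [2] predicted that the levels of a typical integrable Hamiltonian are instead spaced like a Poisson process. J. E. McCarthy [10] and J. E. and H. T. McCarthy [11] asked what random matrix theory says about several Hamiltonians bound by algebraic relations. For commuting tuples and anti-commuting pairs, they showed that the points of the joint or skew spectrum repel. Here we study the energy levels themselves, and show that for a large class of relations the repulsion disappears.

We use the ensembles of [10, 11]. Write $\Sigma_n$ for the $n$-by-$n$ Hermitian matrices. Fix finitely many non-commutative polynomials in $d$ variables, and let $\mathfrak V_n\subseteq\Sigma_n^d$ be their common zero set. Its elements will be called *solutions*. Let $dX$ be Hausdorff measure of dimension $\dim\mathfrak V_n$ for the Frobenius norm $\|\cdot\|$. We consider only those $n$ for which $\mathfrak V_n\neq\emptyset$.

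Every solution is unitarily equivalent to a direct sum of irreducible ones, its *blocks*. The relations have *bounded blocks* if there is a $K$ such that, for all $n$, almost every element of $\mathfrak V_n$ has all its blocks of size at most $K$. We take $K=1$ for commuting tuples and $K=2^{\lfloor d/2\rfloor}$ for pairwise anti-commuting tuples. A self-adjoint polynomial $V$ is *confining* if $\operatorname{Tr}V(Z)\ge c\|Z\|^2-C$, with $c>0$, for all solutions of size at most $K$.

**Definition 1.1.** A random solution with potential $V$ is a random element $X$ of $\mathfrak V_n$ with law $C_ne^{-n\operatorname{Tr}V(X)}dX$.

For homogeneous relations and $V=\gamma\sum(x^r)^2$, this is the Gaussian ensemble of [10, 11] divided by $\sqrt n$.

A *Hamiltonian* is a matrix $P(X)$, where $P$ is a self-adjoint polynomial. Its *levels* are its distinct eigenvalues $E_1<\dots<E_N$. Fix $D\ge K^2$, and let $\mathcal P$ be the space of self-adjoint polynomials of degree at most $D$. We call the Hamiltonian *generic* if $P$ is drawn, independently of $X$, from a fixed absolutely continuous distribution on $\mathcal P$. Probabilities then refer to the pair $(P,X)$.

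The *shape* of a window $E_i,\dots,E_{i+m}$ is
$$
t^i=\Big(\frac{E_{i+a}-E_i}{E_{i+m}-E_i}\Big)_{a=1}^{m-1}\ \in\ \mathcal S_m:=\{0\le t_1\le\dots\le t_{m-1}\le1\}.
$$
The gaps *unfolded at scale* $\ell_n$ are
$$
s_i=(E_{i+1}-E_i)\,\frac{\#\{j:|E_j-E_i|\le\ell_n\}}{2\ell_n}.
$$

**Definition 1.2.** The Hamiltonian has *Poisson gap ratios* if $\frac1n\sum_i g(t^i)\to0$ in probability, for every $m\ge2$ and every continuous $g$ with Lebesgue integral zero on $\mathcal S_m$.

It has *exponential gaps* if $\frac1n\sum_i g(s_i,\dots,s_{i+p-1})\to0$ in probability whenever $\ell_n\to0$ and $n\ell_n\to\infty$, for every $p$ and every bounded continuous $g$ with mean zero under $p$ independent standard exponentials.

These statements have content when $N$ is of order $n$. The first then says in particular that the ratio of consecutive gaps, the statistic of [12], has limiting density $(1+r)^{-2}$.

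Write each block $Z_j$ of $X$ in an independent Haar-random basis, and put
$$
\mu_n=\frac1n\,\mathbb E\sum_j\delta_{Z_j}.
$$
These measures on $\bigsqcup_{k\le K}\mathfrak V_k$ are tight (Lemma 3.4). We say that the blocks *condense* on a set if some weak limit point of $(\mu_n)$ gives that set positive mass.

Let $\mathfrak I_k$ be the set of irreducible solutions of size $k$. A semialgebraic subset of $\mathfrak V_k$ is *thin* if its dimension is less than $\dim\mathfrak I_k$. The unitary equivalence classes of irreducible Hermitian tuples of size at most $K$ form a semialgebraic manifold $\mathcal M$. A *curve* is a semialgebraic subset of $\mathcal M$ of dimension at most one.

We can now state the main theorem.

**Theorem 1.3.** *For any relations with bounded blocks there is a curve $\Gamma$ with the following property. Let $\mathfrak D$ be the set of solutions of size at most $K$ that have a repeated irreducible summand or a summand in $\Gamma$. Let $V$ be confining, and suppose that the blocks do not condense on $\mathfrak D$.*

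*(a) A generic Hamiltonian has Poisson gap ratios, and $N/n\to1$ in probability.*

*(b) If the blocks condense on no thin set, then $P(X)$ has Poisson gap ratios for every self-adjoint polynomial $P$.*

*(c) If the blocks do not condense on the reducible solutions, then a generic Hamiltonian has exponential gaps.*

The variety may be singular, and $V$ need not be convex. The curve cannot be omitted: for one matrix and no relations, all the blocks lie on a line, and the levels of the Gaussian unitary ensemble repel.

For commuting and anti-commuting tuples we verify the hypotheses.

**Theorem 1.4.** *Let $X$ be a random commuting or pairwise anti-commuting $d$-tuple, $d\ge2$, with any confining potential.*

*(a) A generic Hamiltonian has Poisson gap ratios.*

*(b) If $d\le3$ in the commuting case, or $d\le4$ in the anti-commuting case, every Hamiltonian has Poisson gap ratios.*

*(c) For all $d$ in the commuting case, and for $d\le4$ in the anti-commuting case, a generic Hamiltonian has exponential gaps.*

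So although the skew spectrum of a random anti-commuting pair repels, the eigenvalues of each matrix do not.

The reason is that repulsion cannot trap a block that is free to move in two directions. We show that, given the other blocks, its law is almost invariant under shifts much longer than the level spacing $1/n$. For commuting matrices this reflects the subharmonicity of $\log|x|$. The substitute for general relations is Lemma 4.1, an inequality for a fractional Laplacian of order slightly greater than one.

## 2. Commuting matrices and earlier Poisson laws

The results in this section provide context and are not needed in the proofs.

By [10], the joint eigenvalues $\lambda_j\in\mathbb R^d$ of a random commuting tuple have density
$$
C_n\,e^{-n\sum V(\lambda_j)}\prod_{i<j}|\lambda_i-\lambda_j|^2 .
$$
In the Gaussian case their distribution tends to an explicit equilibrium measure, found for $d\ge3$ by Chafaï, Saff and Womersley (see [10]). For $d\ge4$ it lies on a sphere, so condensation on thin sets does occur. For anti-commuting pairs, [11] replaces each factor $|\lambda_i-\lambda_j|^2$ by a product over four reflected points. Berenstein and Correa [1] found similar products for $q$-commuting matrices.

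Gaussian commuting pairs give the Ginibre point process, where exact formulas are available. Kostlan [7] showed that its moduli are distributed as a set of independent variables. Bothner and Little [5] described the transition to Poisson gaps for the real parts in the elliptic Ginibre ensemble. These are the closest results known to us.

Poisson limits for the gas itself hold in high temperature regimes [8, 13], whereas our temperature is fixed. Sinai [15] and Major [9] proved Poisson laws in lattice point models of integrable spectra, with a random boundary function. A different ensemble of integrable matrices was studied numerically and perturbatively in [14].

We borrow two ideas. Section 4 separates particles by a mean value inequality, as in Thoma's isotropic averaging for Coulomb gases [16]. The $L^2$ estimate in the proof of Theorem 1.3(c) follows Kaufman's proof of Marstrand's projection theorem [6].

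## 3. Generic elements in $\mathfrak V_n$

We use standard facts about semialgebraic sets, for which see [4]. Positive constants $c,C$ may change from line to line and never depend on $n$.

For Hermitian tuples $Z,W$ of sizes $k,l$, define $TS=(Z^rS-SW^r)_{r=1}^d$ on the $k$-by-$l$ matrices. Put
$$
\Delta(Z,W)=T^*T=\sum_r\big(Z^r\otimes I-I\otimes\overline{W^r}\big)^2,\qquad q(Z,W)=\det\Delta(Z,W),
$$
and let $\sigma(Z,W)$ be the least singular value of $T$. Each singular value is $1$-Lipschitz in $Z$. The function $q$ is multiplicative over direct sums, and vanishes exactly when $Z$ and $W$ have a common summand. The displayed sum extends $q$ to a holomorphic polynomial in $Z$.

Let $k,l\le K$ and $\hat q(Z,W)=q(Z,W)/\det(I+\Delta(0,W))$. For complex $Z'$ and Hermitian $Z$ with $\|Z\|\le R$, we have, uniformly in $W$,
$$
|\hat q(Z',W)|\le(1+\|Z'\|)^{2K^2},\qquad \hat q(Z,W)\ge c_R\min\big(1,\sigma(Z,W)\big)^{2K^2},\tag{3.1}
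$$
$$
q(Z',W)\ne0\quad\text{if}\quad\|Z'-Z\|<\sigma(Z,W)/3.\tag{3.2}
$$
The lower bound follows from the Lipschitz property. For the other two, write $\Delta(Z',W)=(T^*+A_1)(T+A_2)$, where $A_1,A_2$ have operator norm at most $\|Z'-Z\|$. Multiply on both sides by $(I+T^*T)^{-1/2}$, with $Z=0$, to get (3.1), and by $(T^*T)^{-1/2}$ to get (3.2).

Call $k\le K$ *flexible* if $\mathfrak I_k$ contains infinitely many equivalence classes. This is equivalent to $\dim\mathfrak I_k>k^2-1$. Let $dZ$ be Hausdorff measure on $\mathfrak I_k$, and let $X_j'$ be $X$ with the block $Z_j$ removed.

**Lemma 3.1.** *Let $k$ be flexible and $n>k$. There is a measure $\nu$ on $\mathfrak V_{n-k}$ such that, for every Borel $f\ge0$ that is unitarily invariant in its second variable,*
$$
\mathbb E\sum_{j:\,Z_j\in\mathfrak I_k}f(Z_j,X_j')=\iint f(Z,X')\,q(Z,X')\,e^{-n\operatorname{Tr}V(Z)}\,dZ\,d\nu(X').\tag{3.3}
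$$

*Proof.* Locally on the Grassmannian, choose smoothly varying unitaries $U_\Pi$ carrying $\mathbb C^k$ onto the subspace $\Pi$. Consider
$$
(\Pi,Z,X')\mapsto U_\Pi(Z\oplus X')U_\Pi^*,\qquad Z\in\mathfrak I_k,\quad X'\in\mathfrak V_{n-k},
$$
at smooth points of top dimension. We may compute the derivative where $U_\Pi=I$. Variations of $Z$ and $X'$ go isometrically to the diagonal corners. A tangent vector to the Grassmannian is a $k$-by-$(n-k)$ matrix $S$. Modulo the preceding variations, it goes to the off-diagonal tuple with corner $\pm TS$. Since $T$ is complex linear, the real Jacobian is a constant times $\det T^*T=q(Z,X')$.

For fixed $X'$ this vanishes on only finitely many orbits, which are $dZ$-null. So the dimension of the domain is at most $\dim\mathfrak V_n$. If it is smaller, there is almost surely no block of size $k$, and we take $\nu=0$.

Otherwise apply the area formula. The critical points have null image, so blocks of size $k$ are almost surely not repeated, and they correspond bijectively to the preimages of $X$. This gives (3.3), with $d\nu$ a multiple of $e^{-n\operatorname{Tr}V(X')}dX'$. ∎

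The measure on the right of (3.3) has total mass at most $n$. Moreover, $\nu$-almost every $X'$ is a direct sum of at most $n$ tuples of size at most $K$.

We now construct $\Gamma$. For flexible $k$, apply Hironaka's resolution of singularities to the top-dimensional components of the Zariski closure of $\mathfrak I_k$. Then principalize the ideal of maximal minors of the derivative (see [3, §1] for both theorems). The result is a real algebraic manifold $\mathcal N_k$, finitely many smooth algebraic hypersurfaces in it, and a proper regular map $u\mapsto Z(u)\in\mathfrak V_k$, with two properties.

- After semialgebraic sets of lower dimension are removed from both sides, the map is a diffeomorphism of $\mathcal N_k$ onto $\mathfrak I_k$.
- Each point is the origin of analytic coordinates in which $dZ=a(u)\prod|u_i|^{\gamma_i}du$, with $a$ positive and analytic. Each $u_i$ with $\gamma_i>0$ is a local equation of one of the hypersurfaces.

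Partition $\mathcal N_k$ into finitely many smooth semialgebraic *strata*, each contained in or disjoint from each hypersurface. By semialgebraic choice and further subdivision, we can arrange that on each stratum
$$
Z(u)=U(u)\big(Y_1(u)\oplus\dots\oplus Y_p(u)\big)U(u)^*,\tag{3.4}
$$
where $U$ is smooth and unitary, the $Y_i$ are smooth and irreducible, and each map $u\mapsto[Y_i(u)]\in\mathcal M$ has constant rank. Define $\Gamma$ to be the union of the images of those maps of rank at most one, together with the finitely many classes of irreducible solutions of non-flexible size. This is a curve.

**Lemma 3.2.** *Let $Z(u)$ be a smooth family of Hermitian tuples, defined near the origin of a Euclidean space. Suppose that (3.4) holds along a submanifold through $0$, with the $Y_i(0)$ pairwise inequivalent. Let $L$ be a subspace of its tangent space at $0$ on which every $d[Y_i]$ is injective. Then, for $u,v$ near $0$ with $u-v\in L$,*
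$$
\sigma(Z(u),Z(v))\ge c|u-v|.\tag{3.5}
$$

*Proof.* If not, there are $u_m\to0$, $t_m\downarrow0$, unit vectors $e_m\to e$ in $L$, and unit matrices $S_m\to S$ with
$$
Z(u_m+t_me_m)S_m-S_mZ(u_m)=o(t_m).
$$
The same then holds with $Q(Z)$ in place of $Z$, for any polynomial $Q$. Taking the trace and dividing by $t_m$ gives $\operatorname{Tr}(S\,\partial_eQ(Z))=0$ at $0$. The matrix $S$ commutes with $Z(0)$, so it is a scalar $c_i$ on the $i$-th summand. Hence
$$
\sum_ic_i\,\partial_e\operatorname{Tr}Q(Y_i)=0 .
$$
Choose $i$ with $c_i\ne0$, and a polynomial $R$ equal to $I$ at $Y_i(0)$ and to $0$ at the other summands. The polynomial $3R^2-2R^3$ has the same values and has zero first derivatives there. Multiplying $Q$ by it, we get $\partial_e\operatorname{Tr}Q(Y_i)=0$ for all $Q$.

Apply this to products $QQ'$. Since $Y_i(0)$ generates the full matrix algebra, $Q(Y_i(0))=0$ implies $\partial_eQ(Y_i)=0$. So $Q(Y_i(0))\mapsto\partial_eQ(Y_i)$ is a well-defined $*$-derivation of that algebra, and is therefore inner. Thus $d[Y_i](e)=0$, a contradiction. ∎

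A family satisfying (3.5) can come close to another block only near a bounded number of points.

**Lemma 3.3.** *Let $Z(u)$ have size at most $K$ and satisfy (3.5) for all $u,v$ in a closed ball $B$. For every Hermitian $W$ of size at most $K$, there is a nonempty set $A\subseteq B$ of at most $K^2$ points such that*
$$
\sigma(Z(u),W)\ge c'\operatorname{dist}(u,A)\qquad(u\in B).
$$
*The constant $c'$ depends only on $c$ and $K$.*

*Proof.* Write $\sigma(u)=\sigma(Z(u),W)$, and let $S_u$ be a unit matrix attaining it. From
$$
Z(u)S_uS_v^*-S_uS_v^*Z(v)=(Z(u)S_u-S_uW)S_v^*-S_u(Z(v)S_v-S_vW)^*
$$
we get $c|u-v|\,\|S_uS_v^*\|\le\sigma(u)+\sigma(v)$. Let $M=K^3/c$. If $|u-v|>M(\sigma(u)+\sigma(v))$, then $|\operatorname{Tr}S_uS_v^*|<K^{-2}$. There cannot be $K^2+1$ points that pairwise satisfy this, since the Gram matrix of the corresponding $S_u$ would be invertible.

Put $\tau=\sigma+\varepsilon$. Having chosen $a_1,\dots,a_{i-1}$, let $R_i$ be the set of $u\in B$ with $|u-a_j|>3M\tau(u)$ for all $j<i$. If it is nonempty, choose $a_i\in R_i$ with $\tau(a_i)\le2\inf_{R_i}\tau$. For $j<i$ we have $\tau(a_j)\le2\tau(a_i)$, and so $|a_i-a_j|>M(\tau(a_i)+\tau(a_j))$.

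The process therefore stops after at most $K^2$ choices. Every $u$ is then within $3M\tau(u)$ of a chosen point. Let $\varepsilon\to0$ along a sequence for which the chosen points converge. ∎

**Lemma 3.4.** *There is an $R$ such that the expected number of blocks of norm greater than $R$ tends to $0$. In particular, $(\mu_n)$ is tight.*

*Proof.* Only flexible sizes matter. Let $X'=\bigoplus W_j$ in (3.3). Near a generic point of $\mathfrak I_k$, Lemma 3.2 applies to a line $L$ transverse to the orbit. By Lemma 3.3 on segments parallel to $L$, and by (3.1), the average of $\log\hat q(Z,W_j)$ over a fixed small neighborhood is at least $-C$. Jensen's inequality gives
$$
\int\prod_j\hat q(Z,W_j)\,e^{-n\operatorname{Tr}V(Z)}dZ\ge e^{-C_1n}.
$$
By (3.1), confinement, and the polynomial volume growth of semialgebraic sets, the integral over $\|Z\|>R$ is at most $e^{-(C_1+1)n}$ when $R$ is large. The expected number in question is thus at most $ne^{-n}$. ∎

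## 4. Distribution of a single block

Let $B_r$ be the closed disk of radius $r$ about $0$ in $\mathbb R^2$. A *plaque* is a map $Z:B_4\to\Sigma_k^d$, with $k\le K$, that satisfies (3.5) and extends to a bounded holomorphic map on the ball of radius $10$ in $\mathbb C^2$. Constants below depend on the plaque only through this bound and the constant in (3.5).

Write $\delta_vg(u)=g(u+v)+g(u-v)-2g(u)$. With $de$ normalized measure on the unit circle, define
$$
\mathcal A_\alpha g(u)=\int_{|e|=1}\int_0^1\delta_{te}g(u)\,\frac{dt}{t^{1+\alpha}}\,de .
$$

**Lemma 4.1.** *For each plaque there is an $\alpha\in(1,3/2]$ with the following property. Let $W$ be Hermitian of size at most $K$, and let $g=\log q(Z(\cdot),W)$. If $u\in B_2$ and $\sigma=\sigma(Z(u),W)>0$, then*
$$
\mathcal A_\alpha g(u)\ge c\sigma^{-\alpha}-C,\tag{4.1}
$$
$$
|\delta_vg(u)|\le C|v|^2(1+\sigma^{-2})\qquad\text{for }|v|\le\min(1,c\sigma).\tag{4.2}
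$$
*The integral of the absolute value of the integrand in $\mathcal A_\alpha g(u)$ is at most $C(1+\sigma^{-\alpha})$. All constants are independent of $W$.*

*Proof.* Fix a unit vector $e$, and put $f(t)=\hat q(Z(u+te),W)$. This function is holomorphic and uniformly bounded on $|t|\le7$. By Lemma 3.3 and (3.1), $f(t_0)\ge c$ for some $t_0\in[0,1]$. Jensen's formula bounds the number of its zeros $\zeta$ in $|t|<2$.

The function $\log|f(t)/\prod(t-\zeta)|$ is harmonic on $|t|<2$. It is bounded above, by the maximum principle on $|t|\le3$, and it is bounded below at $t_0$. By Harnack's inequality its first two derivatives are bounded on $|t|\le1$. Therefore
$$
\delta_{te}g(u)=\sum_\zeta\log|1-t^2/\zeta^2|+O(t^2),\qquad0\le t\le1.\tag{4.3}
$$
By (3.2), every zero satisfies $|\zeta|\ge c\sigma$. This proves (4.2) and the bound on the absolute integral. It also proves (4.1) when $\sigma$ is bounded below, so assume that $\sigma$ is small.

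*For every $e$ there is a zero with $|\zeta|\le C\sigma$.* Let $r$ be the minimum of $1$ and the moduli of the zeros. The factorization gives $f(t)\le Cf(0)$ on $[0,r/2]$. By Lemma 3.3, some $t$ in this interval has $\sigma(Z(u+te),W)\ge cr$. By the Lipschitz property, each singular value at $u$ is then at most $C$ times the corresponding one at $u+te$. Treating the smallest one separately, we get $f(0)\le C(\sigma/r)^2f(t)$. So $r\le C\sigma<1$.

*For at least half of the directions $e$, every zero has $|\operatorname{Im}\zeta|\ge c\sigma$.* Let $A$ be as in Lemma 3.3. At least half of the lines through $u$ make an angle of at least $\pi/(4K^2)$ with every line joining $u$ to another point of $A$. On such a line, $\sigma(Z(u+te),W)$ is at least $c|t|$ for real $|t|\le2$. It is also at least $\sigma-C|t|$, and hence at least $c\sigma$. Now apply (3.2) at $t=\operatorname{Re}\zeta$. This is the step that requires two parameters.

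Let $\theta_\zeta\in[0,\pi/2]$ be the angle between $\zeta$ and the imaginary axis. Then
$$
\int_0^\infty\log|1-t^2/\zeta^2|\,\frac{dt}{t^{1+\alpha}}=\frac{\pi}{\alpha\sin(\pi\alpha/2)}\,\frac{\cos\alpha\theta_\zeta}{|\zeta|^\alpha}.
$$
For imaginary $\zeta$ this follows by integration by parts, and in general by analytic continuation and continuity. The part of the integral over $t>1$ is $O(\log(1/\sigma))$.

We have $\cos\alpha\theta_\zeta\ge\cos\theta_\zeta-2(\alpha-1)$. The numbers $\cos\theta_\zeta$ are non-negative, and for half of the directions some zero with $|\zeta|\le C\sigma$ has $\cos\theta_\zeta\ge c$. So (4.3) gives
$$
\mathcal A_\alpha g(u)\ge\big(c-C(\alpha-1)\big)\sigma^{-\alpha}-C\log(1/\sigma),
$$
with constants independent of $\alpha\in(1,3/2]$. Choose $\alpha$ close enough to $1$. ∎

Fix $\kappa$ with $1/\alpha<\kappa<1$, and put $r_n=n^{-\kappa}$. Then $nr_n\to\infty$, while $\varepsilon_n:=(nr_n^\alpha)^{1/2}\to0$.

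**Proposition 4.2.** *On a plaque, let $\rho(u)=e^{\psi(u)}\prod_jq(Z(u),W_j)$, where $|\nabla^2\psi|\le Cn$ and the $W_j$ are at most $n$ Hermitian tuples of size at most $K$. Normalize so that $\int_{B_4}\rho=1$, and put $\sigma_j(u)=\sigma(Z(u),W_j)$. Then*
$$
\int_{B_1}\rho\sum_j\sigma_j^{-\alpha}\le Cn,\qquad\sup_{|v|\le r_n}\int_{B_{1/2}}|\rho(u+v)-\rho(u)|\,du\le C\varepsilon_n^{1/2}.
$$

*Proof.* Let $\chi\ge0$ be smooth, equal to $1$ on $B_1$, and supported in $B_2$. Since $\log y\le y-1$, for $|v|\le1$ we have
$$
\int\chi\rho\,\delta_v\log\rho\le\int\chi\,\delta_v\rho=\int\rho\,\delta_v\chi\le C|v|^2 .
$$
Hence $\int\chi\rho\,\mathcal A_\alpha\log\rho\le C$. Fubini's theorem applies because each $\rho\sigma_j^{-\alpha}$ is bounded. By (4.1), $\mathcal A_\alpha\log\rho\ge c\sum\sigma_j^{-\alpha}-Cn$, which proves the first estimate.

It follows that $\sum_j(r_n/\sigma_j)^\alpha\le\varepsilon_n$ on $B_1$, outside a set of $\rho$-measure at most $C\varepsilon_n$. Put $\rho_\pm(u)=\rho(u\pm v/2)$. For large $n$, off that set, (4.2) gives $|\delta_{v/2}\log\rho|\le C\varepsilon_n$, and so $\sqrt{\rho_+\rho_-}\ge(1-C\varepsilon_n)\rho$. Now take $\chi$ equal to $1$ on $B_{3/4}$ and supported in $B_1$. Then
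$$
\int\chi(\sqrt{\rho_+}-\sqrt{\rho_-})^2=\int\rho\,\delta_{v/2}\chi+2\int\chi\big(\rho-\sqrt{\rho_+\rho_-}\big)\le C\varepsilon_n .
$$
The Cauchy–Schwarz inequality gives the second estimate. ∎

We return to the random solution. Let $u_0\in\mathcal N_k$ satisfy $Z(u_0)\notin\mathfrak D$. On the stratum through $u_0$, every map $[Y_i]$ has rank at least two. So all the $d[Y_i]$ are injective on a generic $2$-plane $L$ tangent to the stratum at $u_0$.

Work in the coordinates at $u_0$ supplied by the resolution. The coordinates with $\gamma_i>0$ vanish on the stratum, so the monomial in $dZ$ is constant on planes parallel to $L$. By Lemma 3.2, a sufficiently small product neighborhood of $u_0$ can be rescaled to $B_4\times B'$, with $B_4\subset L$ and $B'$ a closed ball, so that all its slices are plaques with uniform constants. We call such a neighborhood a *box*, and the interior of $B_{1/4}\times B'$ its *core*.

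Almost surely, each block of flexible size is $Z(u_j)$ for a unique $u_j$. On each slice of a box, the density in (3.3) has the form required in Proposition 4.2. Integrating over the slices and over $X'$ gives
$$
\mathbb E\sum_{j:\,u_j\in\text{core}}\ \sum_{i\ne j}\sigma(Z_j,Z_i)^{-\alpha}\le Cn^2,\tag{4.4}
$$
$$
\mathbb E\sum_j\big[f(u_j+v,X_j')-f(u_j,X_j')\big]=o(n).\tag{4.5}
$$
The second estimate is uniform over $v\in L$ with $|v|\le r_n$, and over functions $|f|\le1$ that are unitarily invariant in $X'$ and vanish for $u$ outside the core.

## 5. Distribution of the gaps

Assume the hypotheses of Theorem 1.3. It suffices to prove each conclusion along a subsequence of any given subsequence. By Lemma 3.4 and properness, we may therefore assume that $\frac1n\mathbb E\sum\delta_{u_j}$ converges weakly to a measure $\tilde\mu$ on $\bigsqcup\mathcal N_k$. By hypothesis, $Z(u)\notin\mathfrak D$ for $\tilde\mu$-almost every $u$, and the expected number of blocks of non-flexible size is $o(n)$.

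Call a point *good for $P$* if it lies in the core of a box with the following property. The distinct eigenvalues of $P(Z(u))$ are smooth functions $h_1<\dots<h_b$ on the box, and each is either constant or has nowhere vanishing derivative in some direction $e\in L$.

**Proposition 5.1.** *If $\tilde\mu$-almost every point is good for $P$, then $P(X)$ has Poisson gap ratios along the subsequence.*

*Proof.* Fix $m$ and $1\le a\le m-1$. Put $t_0=0$ and $t_m=1$. For smooth $\phi$ on $\mathcal S_m$, let
$$
f(t)=(t_a-t_{a-1})(t_{a+1}-t_a)\phi(t),\qquad\Theta=\frac1n\sum_i\partial_af(t^i).
$$
We first show that $\mathbb E\Theta^2\to0$. Note that $|\Theta|\le C$. If $\Theta_j$ is the same expression formed from the levels of $P(X_j')$, then $|\Theta-\Theta_j|\le C/n$.

Given $\varepsilon>0$, choose finitely many smooth functions $\chi\ge0$, each compactly supported in the core of a box as above, with $\sum\chi\le1$ and $\int(1-\sum\chi)\,d\tilde\mu<\varepsilon$. The constant eigenvalues on these boxes account for a bounded number of levels. By (3.3), a non-constant eigenvalue $h(u_j)$ is almost surely not a level of $P(X_j')$. So if we give $h(u_j)$ the weight $\chi(u_j)$, every level receives total weight at most one, and the expected total deficit is at most $K\varepsilon n+o(n)$.

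Fix $M$, and define $F_j:\mathbb R\to\mathbb R$ as follows. Insert $\lambda$ among the levels of $P(X_j')$, and take the window of $m+1$ points in which $\lambda$ has $a$ points to its left. If this window exists, has length $G\le M/n$, and has shape $t$, set $F_j(\lambda)=Gf(t)$. Otherwise set $F_j(\lambda)=0$.

As $\lambda$ moves between two adjacent levels of $P(X'_j)$, the length $G$ is constant, and $F_j$ vanishes at both ends. Thus $F_j$ is Lipschitz, $|F_j|\le CM/n$, and $F_j'=\partial_af(t)$ for the windows retained.

The other eigenvalues of $P(Z_j)$ stay a fixed distance from $h(u_j)$, so for large $n$ they do not affect these short windows. Also, at most $Cn/M+C$ windows longer than $M/n$ meet a given bounded interval. Hence
$$
\mathbb E\Theta^2=\frac1n\sum_{\chi,h}\mathbb E\sum_j\Theta_j\,\chi(u_j)F_j'(h(u_j))+O(\varepsilon)+O_\varepsilon(1/M)+o(1),\tag{5.1}
$$
where $h$ runs over the non-constant eigenvalues on the box of $\chi$.

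Both $\Theta_j$ and $F_j$ depend only on $X_j'$. By (4.5), with error $o(1)$ we may replace $\chi(u_j)F_j'(h(u_j))$ in (5.1) by its average along a segment in direction $e$:
$$
\frac1{r_n}\int_0^{r_n}\frac{\chi}{\partial_eh}(u_j+se)\,\frac d{ds}F_j\big(h(u_j+se)\big)\,ds .
$$
Integration by parts bounds this by $C_\varepsilon M/(nr_n)=o(1)$. Letting $n\to\infty$, then $M\to\infty$, then $\varepsilon\to0$, we obtain $\mathbb E\Theta^2\to0$.

Any subsequence now has a further subsequence along which, almost surely, $\Theta\to0$ for all $a$ and for a countable $C^1$-dense set of $\phi$. Every weak limit point $\pi$ of $\frac1n\sum\delta_{t^i}$ along it satisfies $\int\partial_af\,d\pi=0$ for all $a$ and all smooth $\phi$.

Take $\phi=\theta((t_a-t_{a-1})/\eta)$, where $\theta$ is a bump function with $\theta(0)=1$, and let $\eta\to0$. Bounded convergence gives $\pi\{t_{a-1}=t_a<t_{a+1}\}=0$. Likewise $\pi\{t_{a-1}<t_a=t_{a+1}\}=0$. At each boundary point of $\mathcal S_m$ some zero gap is adjacent to a positive gap, so $\pi$ is carried by the interior. There all its distributional derivatives vanish. Hence $\pi$ is a multiple of Lebesgue measure, which proves the proposition. ∎

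**Lemma 5.2.** *Let $Y_0$ be irreducible of size $l\le K$, and let $P_0\in\mathcal P$. Continue a simple eigenvalue of $P_0(Y_0)$ to a smooth function $h(P,y)$ near $(P_0,[Y_0])$ in $\mathcal P\times\mathcal M$. Then $y\mapsto\nabla_Ph(P_0,y)$ is an immersion at $[Y_0]$.*

*Proof.* If $\xi$ is the unit eigenvector, then $\nabla_Ph$ is the functional $Q\mapsto\langle Q(Y)\xi,\xi\rangle$. By irreducibility, there are $l$ words of length at most $l-1$ that send $\xi$ to a basis. Apply Gram–Schmidt to it. The entries of $Y$ in the resulting basis are smooth functions of the numbers $\langle Q(Y)\xi,\xi\rangle$ with $\deg Q\le2l-1\le D$. So the map has a smooth local left inverse. ∎

*Proof of Theorem 1.3(a).* Fix $u_0$ with $Z(u_0)\notin\mathfrak D$, a plane $L$ as in Section 4, and a nonzero $e\in L$. Words of length less than $K^2$ span the algebra generated by $Z(u_0)$. As no summand is repeated, this algebra contains a Hermitian matrix with simple spectrum. So $P(Z(u_0))$ has simple spectrum for almost every $P\in\mathcal P$.

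Along the stratum, each such eigenvalue $h$ belongs to one summand $Y_i$, and $d[Y_i](e)\ne0$. By Lemma 5.2, $\nabla_P\partial_eh\ne0$. Thus $\partial_eh(P,u_0)\ne0$ for almost every $P$.

By Fubini's theorem, for almost every $P$, $\tilde\mu$-almost every point is good and gives simple spectrum. Apply Proposition 5.1 and integrate over $P$. The weights in its proof count all but an arbitrarily small fraction of the $n$ eigenvalues as distinct levels, so $N/n\to1$. ∎

*Proof of Theorem 1.3(b).* Fix $P$. Outside a semialgebraic subset of $\mathcal N_k$ of lower dimension, $u$ lies in an open stratum, the eigenvalues of $P(Z(u))$ are smooth with locally constant multiplicities, and each is locally constant or has nonzero gradient. If also $Z(u)\notin\mathfrak D$, a generic choice of $L$ shows that $u$ is good. The excluded set has thin image, so it is $\tilde\mu$-null, and Proposition 5.1 applies. ∎

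*Proof of Theorem 1.3(c).* Let $b_s=\frac1{2s}1_{[-s,s]}$ and $\varrho_s=b_s*\frac1n\sum\delta_{E_i}$. We claim that for each $\varepsilon>0$ there is an $\eta>0$ such that, for large $n$,
$$
\mathbb E\|\varrho_s-\varrho_{s'}\|_{L^1}\le\varepsilon\qquad\text{whenever}\quad\frac1{\eta n}\le s\le s'\le\eta.\tag{5.2}
$$

Use a partition of unity as in Proposition 5.1, now in both variables $(P,u)$. Up to arbitrarily small expected mass, $\frac1n\sum\delta_{E_i}$ is a finite sum of measures
$$
\omega=\frac1n\sum_j\chi(P,u_j)\,\delta_{h(P,[Z_j])}.
$$
Here $\chi$ is smooth and supported near a point $(P_0,u_0)$, with $u_0$ in a core and $Z(u_0)$ irreducible, and $h$ is a simple eigenvalue. With $\psi=(b_s-b_{s'})*(b_s-b_{s'})$,
$$
\int\|\omega*(b_s-b_{s'})\|_2^2\,dP=\frac1{n^2}\sum_{i,j}\int\chi(P,u_i)\chi(P,u_j)\,\psi\big(h(P,[Z_i])-h(P,[Z_j])\big)\,dP.\tag{5.3}
$$
The diagonal terms contribute at most $C/(ns)$.

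For $i\ne j$, let $\tau\ge c\,\sigma(Z_j,Z_i)$ be the distance from $[Z_i]$ to $[Z_j]$ in a chart of $\mathcal M$. The function $P\mapsto(h(P,[Z_i])-h(P,[Z_j]))/\tau$ is bounded in $C^3$. If the support of $\chi$ is small enough, Lemma 5.2 shows that its derivative in some fixed direction is bounded below there. It therefore pushes the weight $\chi(P,u_i)\chi(P,u_j)\,dP$ forward to a uniformly bounded Lipschitz density.

The function $\psi$ has integral zero, $L^1$ norm at most $4$, and support in $[-2s',2s']$. So the $(i,j)$ integral is at most
$$
C\tau^{-1}\min(1,s'/\tau)\le C(s')^{\alpha-1}\sigma(Z_j,Z_i)^{-\alpha}.
$$
By (4.4), the expectation of (5.3) is at most $C/(ns)+C(s')^{\alpha-1}$. Since $\omega$ has bounded support and the law of $P$ is absolutely continuous, (5.2) follows.

It remains to compare the two normalizations of the gaps. Put $s=1/(\eta n)$ and $I_i=[E_i,E_{i+m}]$. Say that a property holds for *most* $i$ if the expected number of exceptions, divided by $n$, tends to zero as $n\to\infty$, then $m\to\infty$, then $\varepsilon\to0$.

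Suppose that more than $4/\eta^2$ levels lie within $s$ of $E_i$. Then $\varrho_{2s}\ge1/\eta\ge2\varrho_\eta$ on $[E_i-s,E_i+s]$. Each such level contributes at least $1/(2n)$ to the integral of $\varrho_{2s}$ over $\{\varrho_{2s}\ge2\varrho_\eta\}$. So there are at most $4n\|\varrho_{2s}-\varrho_\eta\|_1$ of them. Hence $n\int_{I_i}\varrho_s=m+O(\eta^{-2})$ for most $i$. Since
$$
\sum_i\int_{I_i}|\varrho_s-\varrho_{\ell_n}|\le m\|\varrho_s-\varrho_{\ell_n}\|_1,
$$
(5.2) shows that $\frac nm\int_{I_i}\varrho_{\ell_n}$ is arbitrarily close to $1$ for most $i$.

The total variation of $\varrho_{\ell_n}$ is at most $1/\ell_n=o(n)$, so its oscillation on most $I_i$ is $o(1)$. By Lemma 3.4, with probability tending to one the levels lie in a bounded interval depending only on $P$. Dividing it into pieces of length $\ell_n$ shows that at most $C_P\beta n$ levels have $\varrho_{\ell_n}(E_i)<\beta$. Consequently, for most $i$, the quantity $n\varrho_{\ell_n}(E)|I_i|/m$ is arbitrarily close to $1$ throughout $I_i$.

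So the unfolded gaps $s_i,\dots,s_{i+p-1}$ are close in ratio to $m$ times the first $p$ gaps of the shape $t^i$. By part (a), those gaps are asymptotically the spacings of $m-1$ independent uniform points in $[0,1]$. After multiplication by $m$, they converge to independent standard exponentials as $m\to\infty$. ∎

## 6. Commuting and anti-commuting tuples

In an irreducible anti-commuting tuple each $(Z^r)^2$ is central, and hence scalar. Let $S$ be the set of $r$ with $Z^r\ne0$. By the representation theory of Clifford algebras, the tuple is equivalent to
$$
Z_S(x)=(x_r\gamma_r)_{r=1}^d,\qquad x\in\mathbb R^S.
$$
Here the $\gamma_r$, $r\in S$, are fixed anti-commuting Hermitian unitaries of size $2^{\lfloor|S|/2\rfloor}$, and the other components are zero.

Solutions whose inequivalent blocks have supports $S_i$ and multiplicities $m_i$ form a set of dimension
$$
n^2+\sum_i(|S_i|-m_i^2)\le n^2+\sum_im_i(|S_i|-1).
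$$
Put $\theta=\frac12$ if $d=2$, and $\theta=1$ if $d\ge3$. Then $|S|-1\le\theta\,2^{\lfloor|S|/2\rfloor}$. Equality holds for $|S|=2$ when $d=2$, and for $|S|=3,5$ when $d\ge3$. Call these supports *extremal*. For all others the two sides differ by at least $\frac12$.

Using extremal blocks of size two gives $\dim\mathfrak V_n\ge n^2+\theta(n-1)$. So almost surely at most two blocks are not extremal, and these can be ignored.

We include commuting tuples in this notation by taking $S=\{1,\dots,d\}$, which we call extremal, and $\gamma_r=1$. For each block with support $S$, choose $x_j\in\mathbb R^S$ uniformly among the finitely many parameters that represent it.

**Lemma 6.1.** *Let $S$ be extremal. Let $B\subset\mathbb R^S$ be semialgebraic, of dimension at most $1$ if $|S|=2$, and at most $2$ if $|S|\ge3$. Then every weak limit point of $\frac1n\mathbb E\sum\delta_{x_j}$ gives $B$ measure zero.*

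*Proof.* The derivatives of $Z_S$ in the variables $x_r$ have constant length, and are orthogonal to each other and to the unitary orbit. So in the variable $x$ the density in (3.3) is
$$
\rho(x)=J(x)\,q(Z_S(x),X')\,e^{-n\operatorname{Tr}V(Z_S(x))},
$$
where $J$ is a constant times the volume of the orbit. Its square is a nonzero polynomial, being a multiple of the determinant of $\Delta(Z_S(x),Z_S(x))$ on the traceless matrices. Hence the average of $\log J$ over any ball is at least its value at the center minus a constant.

For a solution $W$,
$$
\Delta(Z_S(x),W)=\sum_{r\in S}\big(x_r-\gamma_r\otimes\overline{W^r}\big)^2+\sum_{r\notin S}I\otimes\big(\overline{W^r}\big)^2,
$$
and all the matrices appearing here commute. So $q(Z_S(x),W)$ is a product of factors $|x-y|^2+b$ with $b\ge0$, each of which has subharmonic logarithm. If $W$ is equivalent to $Z_S(y)$, one factor is $|x-y|^2$.

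For $s\le1$, let $g_s(x)$ be the average of $\log|x+v|^2-\log|x|^2$ over $|v|\le s$. For $|x|\le R$, the corresponding average of $\log\rho(x+v)-\log\rho(x)$ is at least
$$
\sum_jg_s(x-x_j)-Cns^2-C,
$$
where the sum is over the blocks of $X'$ with support $S$. Multiply by $\rho(x)$, integrate over $|x|\le R$ and over $X'$, and use $\log y\le y$. This gives
$$
\mathbb E\sum_{i\ne j,\ |x_i|\le R}g_s(x_i-x_j)\le Cn^2s^2+Cn.\tag{6.1}
$$

Let $M$ be the number of $x_j$ with $|x_j|<R$ and $\operatorname{dist}(x_j,B)<s$. For $s/2\le t\le1$, this region is covered by $Ct^{-\dim B}$ sets of diameter $t$. By Cauchy–Schwarz, at least $cM^2t^{\dim B}$ ordered pairs of these points, counting the diagonal, are within distance $t$.

If $|S|=2$, then $g_s\ge c$ on $|x|\le s/2$, and (6.1) gives $\limsup\mathbb EM^2/n^2\le Cs$. If $|S|\ge3$, the Laplacian of $\log|x|^2$ is at least $2|x|^{-2}$, so
$$
g_s(x)\ge c\min(1,s^2/|x|^2)\ge cs^2\int_s^11_{\{|x|\le t\}}\,\frac{dt}{t^3}.
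$$
Then (6.1) gives $\limsup\mathbb EM^2/n^2\le C/\log(1/s)$. Let $s\to0$, and then $R\to\infty$. ∎

*Proof of Theorem 1.4.* Any summand of $Z_S(x)$ determines all the $x_r^2$. So the parameters for which a summand lies in $\Gamma$ form a set of dimension at most one.

In the commuting case $Z_S(x)$ is always irreducible. In the anti-commuting case with $|S|=2$ or $3$, it is irreducible unless at most one coordinate is nonzero.

Suppose that $|S|=5$ in the anti-commuting case. Then $Z_S(x)$ is irreducible when at least four coordinates are nonzero. When exactly three are nonzero, it has two summands, and the product of the three corresponding $\gamma_r$ is a nonzero scalar on each. That product anti-commutes with a fourth $\gamma_r$, so it has trace zero, and the summands are inequivalent. Repeated summands therefore occur only on a set of dimension two.

By Lemma 6.1, the blocks never condense on $\mathfrak D$. They do not condense on the reducible solutions in the commuting case, nor in the anti-commuting case with $d\le4$. This gives (a) and (c).

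In case (b), every extremal support has $|S|\le3$. A limit point of $(\mu_n)$ is unitarily invariant, so it can charge a thin set only through orbits that meet that set in full dimension. The parameters of those orbits form a semialgebraic set of dimension less than $|S|$, which is null by Lemma 6.1. So Theorem 1.3(b) applies. ∎

The proof leaves the following points open.

**Question 6.2.**

1. In Theorem 1.4(b), does every fixed Hamiltonian also have exponential gaps? Our comparison of different unfolding scales averages over $P$.
2. When the blocks condense on $\Gamma$, or on solutions with repeated summands, which limiting laws can the gap ratios have?
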